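# The Computational Price of Fairness for Correlation Clustering in General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder Correlation Clustering in general weighted graphs becomes when every cluster must have the same color distribution as the whole graph. Without fairness, the approximation threshold of agreement maximization under the Unique Games Conjecture (UGC) is a constant $\alpha^*\ge 0.7818$. Allowing an unbounded number of colors, we prove the following.

1. Assuming the UGC, fair agreement maximization is NP-hard to approximate within $0.772$. Thus fairness makes the problem strictly harder.
2. When competing with fair clusterings whose clusters have at most $\beta n$ vertices, the threshold is at least $\alpha^*-O(\beta^{1/3})$ and, assuming the UGC, at most $\alpha^*-\Omega(\beta^2)$. Thus the price of fairness vanishes precisely as $\beta\to0$.
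3. Against the same benchmark, fair disagreement minimization admits an $O(\log n)$-approximation with an additive error of $O(\beta^{1/3})$ times the total weight. Improving this error by more than a constant factor is NP-hard, whatever multiplicative factor is allowed.

Our algorithms are randomized, run in polynomial time, and are exactly fair for any number of colors and any ratios.

**Keywords and phrases** Correlation Clustering, Fairness, Hardness of Approximation, Semi-Definite Programming

## 1 Introduction

An instance of `Correlation-Clustering` [4] is an $n$-vertex graph $G=(V,E^+\cup E^-)$ with weights $w:E\to\mathbb R_+$. A clustering $\mathcal C$ is a partition of $V$ into any number of parts. It agrees with a $+$ edge whose endpoints it keeps together, and with a $-$ edge whose endpoints it separates. `Max-Agreement` asks to maximize

$$\mathrm{val}(\mathcal C)=\sum_{uv\in E^+:\,\mathcal C(u)=\mathcal C(v)}w(uv)+\sum_{uv\in E^-:\,\mathcal C(u)\ne\mathcal C(v)}w(uv),$$

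and `Min-Disagreement` asks to minimize $\mathrm{cost}(\mathcal C)=w(E)-\mathrm{val}(\mathcal C)$.

In the fair setting, which originates with Chierichetti, Kumar, Lattanzi and Vassilvitskii [9], $V$ is divided into color classes $V_1,\dots,V_k$. We write $|V_i|=hp_i$, where $h$ is the greatest common divisor of the class sizes, and call $p_1:\dots:p_k$ the ratios. A clustering is *fair* if each cluster contains the same fraction of every class. Restricting to fair clusterings gives `Fair-Max-Agreement` and `Fair-Min-Disagreement`.

Schwartz and Zats [27] initiated the study of these problems in general graphs. For `Fair-Max-Agreement` they obtained a $0.609$-approximation for two colors in ratio $1:1$, and a bicriteria approximation of roughly $0.591$ for general ratios. For `Fair-Min-Disagreement` they ruled out every finite approximation factor unless $P=NP$.

Two basic questions remain. Unconstrained `Max-Agreement` admits a ratio of $0.7818$ [14], so does fairness make agreement maximization harder at all? And is any meaningful guarantee possible for fair disagreement minimization in general graphs?

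### 1.1 Our Results and Techniques

Our main result answers the first question.

▶ **Theorem 1.** *Assume the UGC. For every $\delta>0$ it is NP-hard to approximate `Fair-Max-Agreement` within $0.772$, even with $k\le n^\delta$ colors and ratios $1:\dots:1$.*

The hard instances have five large clusters, and cluster size turns out to govern the loss. Let $\alpha^*\ge0.7818$ be the integrality ratio of the standard relaxation of `Max-Agreement` (Section 1.3). Under the UGC, it is the approximation threshold of the unconstrained problem [24, 25]. Some loss persists as long as clusters of linear size are allowed.

▶ **Theorem 2.** *Assume the UGC. There is $c_1>0$ such that the following task is NP-hard for every fixed $\beta\in(0,1]$ when the number of colors is unbounded: find a fair clustering whose value is at least $\alpha^*-c_1\beta^2$ times that of the best fair clustering with clusters of size at most $\beta n$.*

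The loss disappears as $\beta\to0$. Call a clustering, fair or not, *$\beta$-spread* if no cluster contains more than a $\beta$ fraction of any color class. For $\beta\ge1/h$, let $OPT_\beta$ be the largest value of a $\beta$-spread clustering. A fair clustering with clusters of size at most $\beta n$ is $\beta$-spread, and its existence implies $\beta\ge1/h$.

▶ **Theorem 3.** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, given an instance with any colors and ratios and a number $\beta\in[1/h,1]$, outputs a fair clustering of expected value at least $(\alpha^*-\varepsilon-O(\beta^{1/3}))\cdot OPT_\beta$.*

In particular, on instances where some optimal fair clustering has clusters of size $o(n)$, trying every $\beta$ gives a $0.78$-approximation with no violation of fairness. The size bound applies to the benchmark only, and the output may have large clusters.

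For the second question, we determine the optimal additive error up to a constant factor.

▶ **Theorem 4.** *There is a randomized polynomial time algorithm that, given an instance with any colors and ratios and a number $\beta\in[1/h,1]$, outputs a fair clustering of expected cost at most*
$$O(\log n)\cdot\mathrm{cost}(\mathcal C^*)+O(\beta^{1/3})\cdot w(E),$$
*where $\mathcal C^*$ is a cheapest $\beta$-spread clustering.*

▶ **Theorem 5.** *There is $c_2>0$ such that, for every fixed $\beta\in(0,1]$, it is NP-hard to distinguish the following cases on instances with an unbounded number of colors and ratios $1:\dots:1$.*

1. *Some fair clustering with clusters of size at most $\beta n$ has cost zero.*
2. *Every fair clustering has cost at least $c_2\beta^{1/3}w(E)$.*

The difficulty in Theorem 1 is that the soundness must fall below what an unconstrained algorithm achieves. The analysis therefore has to use fairness quantitatively. We let each color consist of five strings that differ in every coordinate. In the Gaussian limit, these become five vectors with pairwise correlation $-1/4$. We choose the noise on the $+$ edges so that adding one *common* noise vector makes all five independent. Fairness then limits a cluster to selecting a fixed number of five independent samples, and classical order statistics bound its value.

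The algorithms rest on a complementary fact. If the vectors of each color are weakly correlated on average, then every Gaussian rounding is nearly fair. It can be made exactly fair while moving any given vertex with small probability. No union bound over colors is needed.

We do not determine the threshold for unrestricted cluster sizes, or close the gap between the exponents in Theorems 2 and 3. Our hardness results do not cover a constant number of colors.

### 1.2 Related Work

For `Max-Agreement`, the ratios $0.7664$ [7] and $0.7666$ [28] were recently improved to $0.7818$ by García-Soriano and Miyauchi [14]. `Min-Disagreement` admits an $O(\log n)$-approximation [7, 11]. Its fair version has mostly been studied in complete graphs [1, 2, 6].

Austrin and Stanković [3] showed that a cardinality constraint makes `Max-Cut` harder under the UGC, and multiple such constraints were studied in [21]. In those problems the part sizes are prescribed. Here the algorithm chooses both the number of clusters and their sizes.

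We use several known ideas.

- The Unique Games reductions follow [19, 24].
- Relating equicorrelated Gaussians to independent ones is classical [23], as is bounding order statistics by the Cauchy–Schwarz inequality [15].
- Spreading constraints come from graph partitioning [12, 20].
- Rebalancing after rounding appears in [13, 26], and Lemma 8 adapts the folding argument of [25].
- Amplifying a constant gap into square-root discrepancy, as in Theorem 5, is in the spirit of [8].

### 1.3 Preliminaries

The standard relaxation assigns a unit vector $\mathbf v_u$ to each vertex. With $\rho_{uv}=\mathbf v_u\cdot\mathbf v_v$, it is

$$SDP(G)=\max\Big\{\sum_{uv\in E^+}w(uv)\rho_{uv}+\sum_{uv\in E^-}w(uv)(1-\rho_{uv})\ :\ \rho_{uv}\ge0\ \ \forall uv\in E\Big\}.$$

We define $\alpha^*=\inf_G OPT(G)/SDP(G)$ over uncolored instances. The edge-wise rounding analysis of [14] gives $\alpha^*\ge0.7818$. A triangle with one $-$ edge and two $+$ edges gives $\alpha^*\le2/(1+\sqrt2)<0.83$.

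We allow loops and parallel edges. Deleting loops and cancelling parallel edges of opposite signs subtracts the same nonnegative amount from the value of every clustering and every vector solution. Hence approximation and integrality ratios for simple graphs also hold for multigraphs.

A *fractional clustering* gives each vertex a distribution over clusters. Its value is computed by sampling the two endpoints of each edge independently. It is fair if every cluster receives the same fraction of every color. To *blow up* a graph, replace each vertex by $L$ twins of its color and divide each edge evenly among the $L^2$ pairs. A fair clustering of the blow-up induces a fair fractional clustering of the same value.

▶ **Observation 6.** *Give each cluster an independent uniform label in $[q]$ and merge clusters with equal labels. Every agreeing $+$ edge still agrees, and every agreeing $-$ edge still agrees with probability $1-1/q$.*

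## 2 Algorithms for Fair Correlation Clustering

### 2.1 Making a Gaussian Rounding Fair

Both algorithms use the following procedure.

**Algorithm 1** Round and Repair.

*Input:* unit vectors $\mathbf v_u$, a measurable $f:\mathbb R^d\to[q]$, and nonnegative integers $h_1,\dots,h_q$ summing to $h$.

1. Draw a $d$-row matrix $\Gamma$ of independent standard Gaussians. Give each vertex $u$ the label $f(Z_u)$, where $Z_u=\Gamma\mathbf v_u$.
2. Whenever more than $h_ap_i$ vertices of $V_i$ have label $a$, keep a uniformly random set of $h_ap_i$ of them and evict the rest.
3. Relabel the evicted vertices so that exactly $h_ap_i$ vertices of $V_i$ have label $a$, for all $a$ and $i$. Return the label classes.

The output is always fair. Let $\mu_a$ be the Gaussian measure of $f^{-1}(a)$.

▶ **Lemma 7.** *Suppose that $\beta\ge1/h$, that $h_a\ge\mu_ah-1$ for all $a$, and that*
$$\rho_{uv}\ge0\quad\forall u,v\in V,\qquad\qquad\sum_{v\in V_i}\rho_{uv}\le\beta|V_i|\quad\forall i,\ \forall u\in V_i.\tag{1}$$
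*Then every vertex is evicted with probability at most $6\sqrt{q\beta}$.*

**Proof.** We may assume $q\beta\le1$. We use a standard consequence of the Hermite expansion [22, Chapter 11]: functions of two $\rho$-correlated standard Gaussian vectors have correlation at most $|\rho|$ in absolute value.

Fix $u\in V_i$ and a label $a$ with $\mu=\mu_a>0$, and put $N=|V_i|$. Let $I_v$ indicate that $f(Z_v)=a$, and let $\hat\mu=\frac1N\sum_{v\in V_i}I_v$. Given the labels, if $I_u=1$ then $u$ is evicted with probability

$$\Big(1-\frac{h_a/h}{\hat\mu}\Big)^+\le\Big(1-\frac{h_a/h}{\max(\hat\mu,\mu)}\Big)^+\le\frac{|\hat\mu-\mu|+\beta}{\mu}.\tag{2}$$

Let $B=\{v\in V_i:\rho_{uv}\le1/2\}$ and $P_v=\mathbb E[I_v\mid Z_u]$. By (1), $|V_i\setminus B|\le2\beta N$. Therefore

$$|\hat\mu-\mu|\le2\beta+\frac1N\sum_{v\in B}|P_v-\mu|+|X|,\qquad X=\frac1N\sum_{v\in B}(I_v-P_v).\tag{3}$$

The correlation bound gives $\|P_v-\mu\|_2\le\rho_{uv}\sqrt\mu$, and so

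$$\mathbb E\big[I_u|P_v-\mu|\big]\le\rho_{uv}\mu.\tag{4}$$

Conditioned on $Z_u$, the vectors $Z_v$ and $Z_{v'}$ with $v,v'\in B$ are jointly Gaussian. The absolute value of their correlation is

$$\frac{|\rho_{vv'}-\rho_{uv}\rho_{uv'}|}{\sqrt{(1-\rho_{uv}^2)(1-\rho_{uv'}^2)}}\le\frac43(\rho_{vv'}+\rho_{uv}\rho_{uv'}).$$

For fixed $v\in B$, these bounds sum over $v'\in B$ to at most $2\beta N$. The conditional variance of $I_v$ is at most $P_v$, and $\sqrt{P_vP_{v'}}\le(P_v+P_{v'})/2$. Hence $\mathbb E[X^2\mid Z_u]\le\frac{2\beta}N\sum_{v\in B}P_v$.

By (4) and (1), it follows that $\mathbb E[I_uX^2]\le2\beta\mu(\mu+\beta)$. By Cauchy–Schwarz, $\mathbb E[I_u|X|]\le\mu\sqrt{2\beta(\mu+\beta)}$.

Combining this with (2)–(4), the probability that $u$ receives label $a$ and is evicted is at most $4\beta+\sqrt{2\beta(\mu_a+\beta)}$. The sum over $a$ is at most $4q\beta+\sqrt{2q\beta(1+q\beta)}\le6\sqrt{q\beta}$. ◀

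Suitable integers $h_a$ always exist: round each $\mu_ah$ down and distribute the remainder. Under the hypotheses of Lemma 7, steps 2 and 3 lose at most $12\sqrt{q\beta}\,w(E)$ in expectation.

### 2.2 Approximating Fair-Max-Agreement

Lemma 7 requires that $f$ not depend on $\Gamma$. Such functions suffice to attain the integrality ratio.

▶ **Lemma 8.** *For every $\delta>0$ there are $d$ and a finite partition of $\mathbb R^d$ into cells with the following property. For every instance, every feasible vector solution of value $c$, and every $q$, there is $f:\mathbb R^d\to[q]$, constant on cells, for which step 1 of Algorithm 1 has expected value at least $\alpha^*c-(3\delta+1/q)w(E)$.*

**Proof.** Let $\mathcal N$ be a finite $\delta/4$-net of the unit sphere of $\mathbb R^d$, and let $\nu(z)$ be the net point nearest to $z/\|z\|$. The cells are the fibers of $\nu$. For large $d$, Chebyshev's inequality shows that each edge $uv$ satisfies $|\nu(Z_u)\cdot\nu(Z_v)-\rho_{uv}|\le\delta$ with probability at least $1-\delta$.

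Define a multigraph $G'$ on $\mathcal N$. For each edge $uv$ and each pair $(x,y)$ of net points with $|x\cdot y-\rho_{uv}|\le\delta$, add an edge $xy$ with the sign of $uv$ and weight $w(uv)\Pr[\nu(Z_u)=x,\ \nu(Z_v)=y]$.

Assign to $x$ the unit vector $(\sqrt\delta,x)/\sqrt{1+\delta}$. On an edge arising from $uv$, the inner product is nonnegative and within $2\delta$ of $\rho_{uv}$. Thus $SDP(G')\ge c-3\delta w(E)$.

By the definition of $\alpha^*$ and Observation 6, $G'$ has a clustering with at most $q$ clusters and value at least $\alpha^*c-(3\delta+1/q)w(E)$. Composing it with $\nu$ gives $f$. ◀

**Proof of Theorem 3.** Solve the relaxation with the added constraints (1). Assigning orthonormal vectors to the clusters of a $\beta$-spread clustering is feasible, so the optimum is at least $OPT_\beta$.

Put $q=\lceil\beta^{-1/3}\rceil$ and $\delta=\varepsilon/9$. Run Algorithm 1 for every partition of the cells into at most $q$ labels and every choice of the integers $h_a$ for those labels. The number of cells depends only on $\varepsilon$, so there are polynomially many runs. Return the best of their outputs and the single cluster $\{V\}$.

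By Lemmas 7 and 8, one run has expected value at least $\alpha^*OPT_\beta-(\varepsilon/3+O(\beta^{1/3}))w(E)$. This suffices if $OPT_\beta\ge w(E)/3$.

Otherwise, since the clustering into singletons is $\beta$-spread, we have $w(E^-)\le OPT_\beta<w(E)/3$. The single cluster then has value $w(E^+)>OPT_\beta$. ◀

### 2.3 Approximating Fair-Min-Disagreement

**Proof of Theorem 4.** Minimize
$$\sum_{uv\in E^+}w(uv)d(u,v)+\sum_{uv\in E^-}w(uv)(1-d(u,v))$$
over pseudometrics $d:V^2\to[0,1]$ satisfying $\sum_{v\in V_i}(1-d(u,v))\le\beta|V_i|$ for all $i$ and $u\in V_i$. This linear program has optimum at most $\mathrm{cost}(\mathcal C^*)$.

Every $n$-point pseudometric has an efficiently samplable partition into parts of diameter at most $1/2$ that separates each pair $u,v$ with probability $O(\log n)\,d(u,v)$ [5]. Sample such a partition. Pairs within a part have $1-d(u,v)\ge1/2$. Hence the partition is $2\beta$-spread, and its expected cost is $O(\log n)\cdot\mathrm{cost}(\mathcal C^*)$.

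Assign orthonormal vectors to the parts. Run Algorithm 1 with $f$ dividing $\mathbb R$ into $q=\lceil\beta^{-1/3}\rceil$ intervals of equal Gaussian measure, and with each $h_a\in\{\lfloor h/q\rfloor,\lceil h/q\rceil\}$. Step 1 is the merging of Observation 6, and Lemma 7 applies with $2\beta$. The expected additional cost is at most $(1/q+12\sqrt{2q\beta})w(E)=O(\beta^{1/3})w(E)$. ◀

## 3 Hardness of Fair-Max-Agreement

### 3.1 Tools

A Unique Games instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$ with a permutation $\pi_{ab}$ of $[R]$ on each edge. A labeling $\ell$ satisfies $ab$ if $\pi_{ab}(\ell(b))=\ell(a)$. The UGC [18] states that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish YES instances, of value at least $1-\zeta$, from NO instances, of value at most $\zeta$. We write $(x\circ\pi)_j=x_{\pi(j)}$.

We use standard analysis on $[q]^R$ with the uniform measure [22]. Let $F^{=d}$ be the degree-$d$ part of $F$. Put $W_d=\|F^{=d}\|_2^2$ and $T_\rho F=\sum_d\rho^dF^{=d}$. For $q=5$, the operator $T_{-1/4}$ replaces each symbol by a uniformly random different symbol.

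We need three known facts.

- **Influences.** The low-degree influence $\mathrm{Inf}_j^{\le D}(F)$ is convex in $F$. If $0\le F\le1$, each such influence is at most $1$, and their sum over $j$ is at most $D$.
- **Hypercontractivity** [22, Chapter 10]. There is $p<2$ such that $\langle F,T_{4/5}F\rangle\le\|F\|_p^2$ for every $R$ and every $F$ on $[5]^R$.
- **Invariance** [16]. Fix a finite probability space $\Omega$, a degree $D$, and $\delta'>0$. There is $\tau>0$ such that the following holds. Let $P_1,\dots,P_5$ be functions on $\Omega^R$ with degree at most $D$, variance at most $1$, and influences at most $\tau$. In their multilinear expansions, replace the mean-zero functions of each coordinate by centered Gaussians with the same covariances, independently across coordinates. Then $\mathbb E\,\Lambda(P_1,\dots,P_5)$ changes by at most $\delta'$ for every $1$-Lipschitz $\Lambda$.

### 3.2 Noise Stability of a Fair Cluster

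A *table* is a tuple $\sigma=(\sigma_1,\dots,\sigma_R)$ of permutations of $[5]$. Its $i$-th row is $\sigma(i)=(\sigma_1(i),\dots,\sigma_R(i))\in[5]^R$.

A *selection of density $t$* assigns to every table numbers $Y_1(\sigma),\dots,Y_5(\sigma)\in[0,1]$ with sum $5t$. Its *profile* is
$$F(x)=\mathbb E_{\sigma,i}[Y_i(\sigma)\mid\sigma(i)=x],$$
where $\sigma$ and $i$ are uniform. Note that $\mathbb EF=t$. In the reduction, tables will be colors and each fair cluster will give a selection.

For $s\in\mathbb R^5$, define
$$\mathrm{top}_t(s)=\max\Big\{\frac15\sum_iy_is_i\ :\ y\in[0,1]^5,\ \sum_iy_i=5t\Big\}.$$
This function is convex and $1$-Lipschitz in $s$. It is affine in $t$ on each interval $[m/5,(m+1)/5]$.

For $u\in[0,1]$, let $\varphi_{m/5}(u)=\Pr[\mathrm{Bin}(4,u)\le m-1]$, and extend to all $t$ by linear interpolation. If $X_1,\dots,X_5$ are independent with common decreasing quantile function $Q$, then

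$$\mathbb E\,\mathrm{top}_t(X_1,\dots,X_5)=\int_0^1Q(u)\varphi_t(u)\,du.\tag{5}$$

To see this, write $X_i=Q(u_i)$ with $u_i$ uniform. Given $u_i$, the probability that it is among the $m$ smallest is $\varphi_{m/5}(u_i)$.

Finally, put $A(t)=\int_0^1\varphi_t^2$, and let $M(t)$ be the value of (5) for standard Gaussians. The following lemma is where fairness is used.

▶ **Lemma 9.** *For every $\delta>0$ there are $D$ and $\tau>0$, independent of $R$ and $t$, such that the following holds. If $F$ is the profile of a selection of density $t$ and $\mathrm{Inf}_j^{\le D}(F)\le\tau$ for all $j$, then*
$$\langle F,T_{4/5}F\rangle\le A(t)+\delta\qquad\text{and}\qquad\tfrac45W_1\le M(t)^2+\delta.$$

**Proof.** Choose $D\ge1$ with $(4/5)^D\le\delta/2$. Take $\tau$ from the invariance principle with $\Omega=S_5$ and $\delta'=\delta/4$. Put $\lambda=\sqrt{4/5}$.

Let $H$ be any function on $[5]^R$ with degree at most $D$, variance at most $1$, and influences at most $\tau$. Let $P=T_\lambda H$. By the definition of a selection,

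$$\langle F,P\rangle=\mathbb E_\sigma\Big[\frac15\sum_iY_i(\sigma)P(\sigma(i))\Big]\le\mathbb E_\sigma\,\mathrm{top}_t\big(P(\sigma(1)),\dots,P(\sigma(5))\big).$$

Expand $H$ and $P$ as multilinear polynomials using an orthonormal basis $\chi_1,\dots,\chi_4$ of the mean-zero functions on $[5]$. For $i\ne i'$, the covariance of $\chi_b(\sigma_j(i))$ and $\chi_{b'}(\sigma_j(i'))$ is $-1/4$ if $b=b'$, and $0$ otherwise. The invariance principle therefore gives

$$\langle F,P\rangle\le\mathbb E\,\mathrm{top}_t\big(P(z^1),\dots,P(z^5)\big)+\delta/4,$$

where $z^1,\dots,z^5\in\mathbb R^{4R}$ are standard Gaussian vectors with pairwise correlation $-1/4$.

Draw one more independent standard Gaussian vector $\xi$, and set
$$g^i=\sqrt{4/5}\,z^i+\sqrt{1/5}\,\xi.$$
The $g^i$ are jointly Gaussian with pairwise correlation $\frac45\cdot(-\frac14)+\frac15=0$, so they are independent.

By multilinearity, $\mathbb E_\xi H(g^i)=P(z^i)$. Since $\mathrm{top}_t$ is convex, Jensen's inequality yields

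$$\langle F,T_\lambda H\rangle\le\mathbb E\,\mathrm{top}_t\big(H(g^1),\dots,H(g^5)\big)+\delta/4.\tag{6}$$

First take $H=\sum_{d\le D}\lambda^dF^{=d}$. The left side of (6) is $\|H\|_2^2$. By (5) and Cauchy–Schwarz, the expectation on the right is at most
$$\|H\|_2\sqrt{A(t)}\le\tfrac12\big(\|H\|_2^2+A(t)\big).$$
Thus $\|H\|_2^2\le A(t)+\delta/2$. The first claim follows because $\langle F,T_{4/5}F\rangle\le\|H\|_2^2+(4/5)^D$.

Next take $H=\lambda F^{=1}$. The left side of (6) is $\|H\|_2^2=\frac45W_1$. Each $H(g^i)$ is now a centered Gaussian, so the expectation on the right equals $\|H\|_2M(t)$. The second claim follows in the same way. ◀

We also need the following calculation, which is proved in Appendix A.

▶ **Lemma 10.** *For all $t\in[0,1]$,*
$$\Psi(t):=\tfrac{41}8A(t)+\tfrac98M(t)^2+4t-\tfrac{33}8t^2\le6.327\,t.$$

A cluster with profile $F$ and density $t$ will contribute
$$J(F)=5\langle F,T_{4/5}F\rangle+4\big(t-\langle F,T_{-1/4}F\rangle\big)$$
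to the objective.

▶ **Corollary 11.** *Under the hypotheses of Lemma 9, $J(F)\le6.327\,t+7\delta$. Moreover, there is an absolute constant $t_0>0$ such that $J(F)\le6t$ for every profile of density $t\le t_0$, whatever its influences.*

**Proof.** Let $U_d=(4/5)^dW_d$ and $S=\sum_dU_d=\langle F,T_{4/5}F\rangle$. We have $U_0=t^2$ and $(5/16)^3<1/32$. Hence
$$-\langle F,T_{-1/4}F\rangle=-\sum_d\big(-\tfrac5{16}\big)^dU_d\le-t^2+\tfrac5{16}U_1+\tfrac1{32}(S-t^2-U_1).$$
It follows that $J(F)\le\frac{41}8S+\frac98U_1+4t-\frac{33}8t^2$. Lemmas 9 and 10 give the first claim.

For the second, $\langle F,T_{-1/4}F\rangle\ge0$ because $F\ge0$, and hypercontractivity gives $S\le t^{2/p}$. So $J(F)\le4t+5t^{2/p}$, which is at most $6t$ for small $t$. ◀

### 3.3 The Reduction

Given a Unique Games instance, we build a colored multigraph $\mathcal H$. There is a color $(b,\sigma)$ for every $b\in\mathcal B$ and every table $\sigma$. It consists of five vertices $(b,\sigma,i)$, $i\in[5]$. The *name* of $(b,\sigma,i)$ is $(b,\sigma(i))$.

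The edge weights are given by the following sampling procedure.

1. Choose a uniform $a\in\mathcal A$, two independent uniform neighbors $b,b'$ of $a$, and a uniform $x\in[5]^R$.
2. For a $+$ edge, form $y$ by keeping each $x_j$ with probability $4/5$ and otherwise resampling it uniformly. For a $-$ edge, choose each $y_j$ uniformly from $[5]\setminus\{x_j\}$.
3. Join a uniform vertex named $(b,x\circ\pi_{ab})$ to an independent uniform vertex named $(b',y\circ\pi_{ab'})$.

The $+$ edges have total weight $5$, and the $-$ edges have total weight $4$. Each endpoint of a random edge is a uniform vertex.

▶ **Lemma 12.** *Let $\zeta$ be sufficiently small. In the YES case, $\mathcal H$ has a fair clustering into five equal clusters of value at least $8.1999$. In the NO case, every fair fractional clustering of $\mathcal H$ has value at most $6.33$.*

**Proof.** Let $\ell$ satisfy a $1-\zeta$ fraction of the constraints. Put $(b,\sigma,i)$ in cluster $\sigma_{\ell(b)}(i)$. Every cluster gets exactly one vertex of each color.

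With probability at least $1-2\zeta$, both sampled constraints are satisfied. In that case the endpoints lie in clusters $x_{\ell(a)}$ and $y_{\ell(a)}$. A $+$ edge then agrees with probability $21/25$, and a $-$ edge always agrees. The value is therefore at least $8.2(1-2\zeta)$.

Now consider a fair fractional clustering in the NO case. Each cluster $C$ receives the same fraction $t_C$ of every color. So for each $b$, the memberships of the vertices $(b,\sigma,i)$ in $C$ form a selection $Y_C^b$ of density $t_C$. Let $F_C^b$ be its profile.

Averaging over the neighbors $b$ of $a$, the map $\sigma\mapsto\mathbb E_bY_C^b(\sigma\circ\pi_{ab})$ is also a selection of density $t_C$. Its profile is $F_C^a(x)=\mathbb E_bF_C^b(x\circ\pi_{ab})$. Since $\sum_Ct_C=1$, the value of the clustering is exactly
$$\mathbb E_a\sum_CJ(F_C^a).$$

Call $C$ *large* if $t_C>t_0$. There are at most $1/t_0$ large clusters. Take $D$ and $\tau$ from Lemma 9 with $\delta=t_0/7000$. Call $a$ *bad* if $\mathrm{Inf}_j^{\le D}(F_C^a)>\tau$ for some $j$ and some large $C$.

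If $a$ is not bad, Corollary 11 gives $\sum_CJ(F_C^a)\le6.328$. For every $a$, this sum is at most $9$. It therefore suffices to show that at most a $10^{-4}$ fraction of $\mathcal A$ is bad.

Suppose otherwise. Label each bad $a$ by a coordinate $j$ that witnesses it. Label each $b$ by a uniform element of the list
$$\{j':\mathrm{Inf}_{j'}^{\le D}(F_C^b)\ge\tau/2\text{ for some large }C\},$$
or arbitrarily if the list is empty. Each list has size at most $2D/(\tau t_0)$.

By convexity of influences, at least a $\tau/2$ fraction of the neighbors $b$ of a bad $a$ have $\pi_{ab}^{-1}(j)$ in their list. The expected fraction of satisfied constraints is thus at least $10^{-4}\tau^2t_0/(4D)$. This exceeds $\zeta$ when $\zeta$ is small, a contradiction. ◀

**Proof of Theorem 1.** Blow up $\mathcal H$ with $L=k^{\lceil1/\delta\rceil}$, so that $k\le n^\delta$. Both bounds of Lemma 12 carry over, and $6.33/8.1999<0.772$. ◀

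If the Exponential Time Hypothesis is assumed as well, polylogarithmically many colors suffice to rule out a polynomial time $0.772$-approximation. Indeed, starting from a 3SAT formula on $N$ variables, we have $k=N^{O(1)}$ and may take $L=2^{\lceil\sqrt N\rceil}$.

### 3.4 Hardness with Small Clusters

To shrink the five clusters, we pad every color of $\mathcal H$ with a hardest unconstrained instance. A clustering could then use the padding to offset unfairness in $\mathcal H$. Property 3 below makes this expensive. The lemma is a special case of Raghavendra's reduction [24], as explained in Appendix B.

▶ **Lemma 13.** *For every $\eta>0$ and every sufficiently large $q$, there is $c\in[1/3,1]$ such that Unique Games, for sufficiently small $\zeta$, reduces to an uncolored multigraph $\mathcal G$ of total weight $1$ with the following properties.*

1. *In the YES case, some clustering into $q$ equal clusters has value at least $c$.*
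2. *In the NO case, every fractional clustering has value at most $(\alpha^*+\eta)c$.*
3. *Every real function $g$ on the vertices satisfies $\sum_{uv\in E^-}w(uv)g(u)g(v)\ge\frac17(\mathbb E_ug(u))^2$.*

**Proof of Theorem 2.** Put $p=1/\lceil2/\beta\rceil$, $\omega=10^{-7}p^2$ and $\eta=\omega/100$. Build $\mathcal H$ and $\mathcal G$ from the same Unique Games instance, with $q\ge1/\beta$.

Add to each color $i$ of $\mathcal H$ a copy $\mathcal G_i$ of the vertex set of $\mathcal G$. Blow up the two parts so that $\mathcal H$ makes up a $p$ fraction of every color. The edges are as follows.

- The edges of $\mathcal H$ are scaled by $\omega$.
- Each $+$ edge of $\mathcal G$ is divided evenly among all $k^2$ ordered pairs of copies.
- Each $-$ edge of $\mathcal G$ is divided evenly among the $k$ copies, with both endpoints in the same copy.

In the YES case, use the five clusters of $\mathcal H$, together with $q$ further clusters that partition all the copies in the same way. This clustering is fair, has clusters of size at most $\beta n$, and has value at least $c+8.19\omega$.

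In the NO case, fix a fair clustering. Let $f_i$ be the fractional clustering it induces on $\mathcal G_i$. Let $\mu_i$ and $\nu_i$ be the vectors of cluster proportions in $\mathcal G_i$ and in the $\mathcal H$-part of color $i$, respectively. Bars denote averages over $i$. Put $\Delta^2=\mathbb E_i\|\mu_i-\bar\mu\|_2^2$.

By properties 2 and 3, the edges coming from $\mathcal G$ contribute
$$\mathrm{val}(\bar f)-\mathbb E_i\sum_{uv\in E^-}w(uv)\big\langle f_i(u)-\bar f(u),\,f_i(v)-\bar f(v)\big\rangle\le(\alpha^*+\eta)c-\Delta^2/7.$$

Fairness says that $p\nu_i+(1-p)\mu_i$ does not depend on $i$. Hence $\mathbb E_i\|\nu_i-\bar\nu\|_2^2\le\Delta^2/p^2$.

Randomly merge the fractional clustering induced on $\mathcal H$ into $1000$ clusters. Its unscaled value drops by at most $0.004$ in expectation. Random merging does not increase the expected squared norm of a vector whose entries sum to zero. So the merged proportions satisfy
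$$\mathbb E\|\nu_i'-\bar\nu'\|_1\le\sqrt{1000}\,\Delta/p.$$

Reassigning a $\frac12\|\nu_i'-\bar\nu'\|_1$ fraction of each color $i$ makes this fractional clustering fair. Edge endpoints are uniform and the total weight is $9$, so the expected loss is at most $9\sqrt{1000}\,\Delta/p\le300\Delta/p$. By Lemma 12, the edges of $\mathcal H$ contribute at most $\omega(6.334+300\Delta/p)$.

For every $\Delta$ we have $300\omega\Delta/p-\Delta^2/7\le157500\,\omega^2/p^2<0.016\,\omega$. Also $8.19\,\alpha^*>6.40$. The total value is therefore at most
$$(\alpha^*+\eta)c+6.35\,\omega\le\alpha^*(c+8.19\omega)-0.04\,\omega.$$
Since $c+8.19\omega\le2$, the ratio between the two cases is at most $\alpha^*-0.02\,\omega=\alpha^*-\Omega(\beta^2)$. ◀

## 4 Hardness of Fair-Min-Disagreement

**Proof of Theorem 5.** We reduce from gap monotone 1-in-3-SAT. By the PCP theorem and [17], there is $\gamma\in(0,1)$ for which the following is NP-hard. Given $M$ triples of variables, distinguish the case where some set meets every triple exactly once from the case where every set fails to do so on at least $\gamma M$ triples.

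*Construction.* Add $M$ copies of an *anchor* triple $\{T,F,F'\}$ of new variables, obtaining a list of $2M$ triples. Let $m=\lceil2/\beta\rceil$.

There is a color for every $m$-tuple $(\tau_1,\dots,\tau_m)$ of entries of the list. It has $3m$ vertices, one of *type* $(j,x)$ for each $j\in[m]$ and $x\in\tau_j$. For fixed $\beta$, the instance has polynomial size.

We add three families of edges, each of total weight $1$, and then delete loops. Thus $w(E)\le3$.

1. A $+$ edge joins a uniform vertex to an independent uniform vertex of the same type.
2. Equally weighted $-$ edges join all pairs of vertices with the same color and different indices $j$.
3. Equally weighted $-$ edges join the vertices of types $(j,T)$ and $(j,F)$ in every color that contains them.

*Completeness.* Let $S$ meet every original triple exactly once. For each $j$, form one cluster from the types $(j,x)$ with $x\in S\cup\{T\}$, and another from the remaining types with index $j$. These clusters contain one and two vertices of every color, respectively. The clustering is fair, has cost zero, and has clusters of size at most $2n/(3m)\le\beta n$.

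*Soundness.* Consider a fair clustering of cost $\theta$. We show that $\theta\ge\gamma m^{-1/3}/1080$, which proves the theorem. We may assume $\theta\le m^{-1/3}/27$.

Each cluster $C$ contains the same number $r_C$ of vertices of every color, and $\sum_Cr_C=3m$. The second family gives $\sum_Cr_C(r_C-3)\le9m^2\theta$, and hence
$$\sum_Cr_C^2\le18m^{5/3}.\tag{7}$$

The *home* of a type is a cluster containing the most vertices of that type. A vertex outside its home is a *stray*. By the first family, at most a $\theta$ fraction of the vertices are strays.

Call $j$ *good* if $(j,T)$ and $(j,F)$ have different homes. If $j$ is not good, every edge of the third family with index $j$ disagrees or touches a stray. That family is a matching with $n/6$ edges, so at most a $6\theta$ fraction of it touches strays. Thus at most $7\theta m$ indices are not good.

Choose a uniform color. Let $N_{C,j}$ be the number of $x\in\tau_j$ for which $(j,x)$ has home $C$. These variables are independent over $j$. Put $N_C=\sum_jN_{C,j}$. Sending a stray home changes two cluster counts by one, so
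$$\sum_C\mathbb E|N_C-r_C|\le6m\theta.\tag{8}$$

We claim that $\mathrm{Var}\,N_{C,j}\ge\frac\gamma{12}\mathbb EN_{C,j}$ for every good $j$. Let $a\in\{0,1,2\}$ be the value of $N_{C,j}$ on the anchor. This value has probability at least $1/2$, so $\mathrm{Var}\,N_{C,j}\ge\frac12\mathbb E(N_{C,j}-a)^2$.

- If $a=0$, this is at least $\frac12\mathbb EN_{C,j}$.
- If $a=1$, apply the NO condition to the set of variables $x$ for which $(j,x)$ has home $C$. If $a=2$, apply it to the complement. Either way, $\Pr[N_{C,j}\ne a]\ge\gamma/2$. The variance is then at least $\gamma/4\ge\frac\gamma{12}\mathbb EN_{C,j}$.

Let $g_C=\sum_{j\text{ good}}\mathbb EN_{C,j}$, and let $X$ be the difference of two independent copies of $N_C$. By the claim, $s:=\mathbb EX^2\ge\gamma g_C/6$.

The variable $X$ is a sum of independent symmetric terms bounded by $3$, so $\mathbb EX^4\le3s^2+9s$. Hölder's inequality gives $s^3\le(\mathbb E|X|)^2\,\mathbb EX^4$. Therefore
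$$\mathbb E|N_C-r_C|\ge\frac12\mathbb E|X|\ge\frac{s}{2\sqrt{3s+9}}\ge\frac\gamma{36}\cdot\frac{g_C}{\sqrt{g_C+1}}.\tag{9}$$

Put $g_C'=\min(g_C,r_C)$. By (8) and the bound on the number of indices that are not good,
$$\sum_Cg_C'\ge3m-6m\theta-21m\theta\ge2m.$$
By (7), clusters with $r_C>18m^{2/3}$ contribute at most $m$ to this sum. The remaining clusters contribute at least $m$, and each has $g_C'+1\le19m^{2/3}$. Since $g/\sqrt{g+1}$ is increasing in $g$,
$$\sum_C\frac{g_C}{\sqrt{g_C+1}}\ge\frac m{\sqrt{19m^{2/3}}}\ge\frac{m^{2/3}}5.$$
Together with (8) and (9), this gives $6m\theta\ge\gamma m^{2/3}/180$, as required. ◀

## A Proof of Lemma 10

**Proof.** Since $\int_0^1\varphi_t=t$, we can write
$$\Psi(t)=\tfrac{41}8\int_0^1(\varphi_t-t)^2+\tfrac98M(t)^2+t^2+4t.$$
Both $\varphi_t$ and $M(t)$ are affine in $t$ on each interval $[m/5,(m+1)/5]$, so $\Psi$ is convex there. It suffices to check the endpoints. Clearly $\Psi(0)=0$.

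We have $\varphi_{1/5}(u)=(1-u)^4$ and $\varphi_{2/5}(u)=(1-u)^4+4u(1-u)^3$. Integration gives $A(1/5)=1/9$ and $A(2/5)=2/7$. The identity $\varphi_{1-t}(u)=1-\varphi_t(1-u)$ gives $A(1-t)=1-2t+A(t)$ and $M(1-t)=M(t)$.

The largest and second largest of five independent standard Gaussians have means [10]
$$\frac5{4\sqrt\pi}\Big(1+\frac6\pi\arcsin\frac13\Big)<1.163\qquad\text{and}\qquad\frac5{2\sqrt\pi}\Big(1-\frac6\pi\arcsin\frac13\Big)<0.4951.$$
These values yield the following table.

| $t$ | $A(t)$ | upper bound on $M(t)^2$ | upper bound on $\Psi(t)$ | $6.327\,t$ |
|---|---|---|---|---|
| $1/5$ | $1/9$ | $0.05411$ | $1.26532$ | $1.2654$ |
| $2/5$ | $2/7$ | $0.11$ | $2.52804$ | $2.5308$ |
| $3/5$ | $17/35$ | $0.11$ | $3.52804$ | $3.7962$ |
| $4/5$ | $32/45$ | $0.05411$ | $4.26532$ | $5.0616$ |
| $1$ | $1$ | $0$ | $5$ | $6.327$ |

In every row, $\Psi(t)\le6.327\,t$. ◀

## B Proof of Lemma 13

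**Proof.** Raghavendra [24] proves the following. Suppose that a constraint satisfaction instance over $[q]$, of total weight $1$, has optimum $s_0$ and a basic SDP solution of value $c_0$. Then for every $\eta'>0$, Unique Games reduces to distinguishing optimum at least $c_0-\eta'$ from optimum at most $s_0+\eta'$ for the same predicates. The reduction samples the coordinates of its queries from the local distributions of the SDP solution and applies a small amount of independent noise.

Fix a small $\eta'>0$. Choose $G_0$ of total weight $1$ with $OPT(G_0)\le(\alpha^*+\eta')SDP(G_0)$, and let $\mathbf v_u$ be optimal vectors for it. The single cluster and the singletons show that $OPT(G_0)\ge1/2$. The single cluster also shows that the $-$ edges of $G_0$ weigh at least $1-\alpha^*-\eta'\ge1/7$.

Regard $G_0$ as an instance over $[q]$ with predicates $=$ and $\ne$. Assign to the pair $(u,\ell)$ the vector
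$$\tfrac1q\ \oplus\ q^{-1/2}\,\mathbf v_u\otimes\big(\mathbf e_\ell-\tfrac1q\mathbf 1\big).$$
The vectors of $(u,\ell)$ and $(v,\ell')$ have inner product $(1-\rho_{uv})/q^2+\rho_{uv}\mathbb 1[\ell=\ell']/q$. This is the distribution of a $\rho_{uv}$-correlated uniform pair. We therefore have a basic SDP solution of value at least $(1-1/q)SDP(G_0)$.

For this solution, the reduction outputs a multigraph $\mathcal G$ on $\mathcal B\times[q]^R$. To sample an edge, it chooses an edge $e$ of $G_0$ by weight, a uniform $a\in\mathcal A$, and independent neighbors $b,b'$ of $a$. It then chooses $\rho$-correlated uniform strings $x,y$, where $\rho=(1-\varepsilon')^2\rho_e$ for a small $\varepsilon'>0$. It joins $(b,x\circ\pi_{ab})$ to $(b',y\circ\pi_{ab'})$ with the sign of $e$.

In the YES case, the assignment is $(b,x)\mapsto x_{\ell(b)}$, whose $q$ classes have equal size. This gives property 1 with $c=(1-1/q)SDP(G_0)-\eta'$.

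In the NO case, every clustering with at most $q$ clusters has value at most $OPT(G_0)+\eta'$. By Observation 6, allowing more clusters adds at most $1/q$. By independent rounding, allowing fractional clusterings adds at most the weight of the loops. That weight tends to $0$ as $R$ grows, and $R$ may be assumed large. Property 2 follows for small $\eta'$ and large $q$.

For property 3, put $g^a(x)=\mathbb E_b\,g(b,x\circ\pi_{ab})$. Conditioned on $e$ and $a$, the expected product of $g$ at the two endpoints is $\langle g^a,T_\rho g^a\rangle$. This is at least $(\mathbb Eg^a)^2$ because $\rho\ge0$. By Jensen's inequality and biregularity, its average over $a$ is at least $(\mathbb Eg)^2$. The $-$ edges weigh at least $1/7$, which gives property 3. ◀
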